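# The Knots of Best Interpolants with Convex Constraints

Claude

*Autonomous unpublished manuscript*

Let $u$ minimize $\|u^{(k)}\|_p$, $1<p<\infty$, among the functions with $u^{(j)}\ge0$ that interpolate finitely many data, where $0\le j<k$. It is shown that $u$ has finitely many knots for all sites and data iff $j=0$ or $k-j\le2$. In the other cases, all but finitely many knots lie in finitely many asymptotically geometric sequences. Given $p$, $k-j$, and the order to which the Lagrange multiplier vanishes at the limit of such a sequence, exactly $\lfloor(k-j-1)/2\rfloor$ ratios are possible. For monotone interpolation with $k\ge4$, and for sites and strictly increasing data outside a set of first category, only the smallest ratio occurs, and an interpolant that is constant on some interval has infinitely many knots.

## 1. INTRODUCTION

Let $1<p<\infty$, let $0\le j<k\le n$ be integers, and let $t_1<\dots<t_n$. On $W_p^k[t_1,t_n]$ put $Au:=(u(t_i))_{i=1}^n$ and $C:=\{u:u^{(j)}\ge0\}$. For $d\in AC$, the problem

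$$\min\{\|u^{(k)}\|_p:u\in C\cap A^{-1}d\}\tag{1.1}$$

has exactly one solution $u$. For $j=0,1,2$ it is the smoothest nonnegative, monotone, or convex interpolant. Write

$$u^{(k)}=\phi(s),\qquad \phi(s):=|s|^r\operatorname{sgn}s,\qquad r:=1/(p-1).\tag{1.2}$$

A point of $(t_1,t_n)$ is a *knot* if $s$ is not a polynomial on any neighborhood of it. Thus, for $p=2$, $u$ is a spline iff it has finitely many knots.

When the constraint is placed on $u^{(k)}$ itself, one has the nonnegative best interpolation problem of [M85] and [Z93, Section 5]. Under the Slater condition $d\in\operatorname{int}AC$, $u^{(k)}$ is then the $r$th power of the positive part of a spline. Zhao [Z93] stresses that this leaves only finitely many unknowns. In Hilbert space, [M88, C90, Z93] obtain a corresponding formula $P_C(z+z_0)$, $z_0\in\operatorname{ran}A^*$, for general $C$. For $j<k$, however, the projection $P_C$ is itself an obstacle problem, and the formula does not tell whether $u$ consists of finitely many pieces. It does in the nonnegative and monotone cubic cases [O88, A91].

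This article determines the structure of the knot set for all $0\le j<k$ and $1<p<\infty$. Put $m:=k-j$. If $j=0$ or $m\le2$, an elementary argument shows that the set is finite. If $j\ge1$ and $m\ge3$, all but finitely many knots belong to at most $2j(n-1)$ monotone sequences $e_\nu\to\xi$, and each of these satisfies

$$\lim_{\nu\to\infty}\frac{e_\nu-\xi}{e_{\nu+1}-\xi}\in\{\rho_1,\dots,\rho_L\},\qquad L:=\Big\lfloor\frac{m-1}2\Big\rfloor.\tag{1.3}$$

The numbers $1<\rho_1<\dots<\rho_L$ depend only on $m$, $p$, and the order $a\in\{0,\dots,j-1\}$ to which the Lagrange multiplier vanishes at $\xi$. No Slater condition is assumed. For any $n\ge2k+2$ sites, each of these ratios occurs for some data, and there is a nonempty open set of data with infinitely many knots.

In particular, for $p=2$ the smoothest monotone interpolant is always a spline iff $k\le3$. For $j=1$ and $k\ge4$ we also show that, for sites and strictly increasing data outside a set of first category, a flat piece forces infinitely many knots and the ratio is always $\rho_1$. We do not prove such a generic statement for $j\ge2$.

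The mechanism is known in optimal control as chattering; see [Z94]. The closest earlier work is that of Robbins [R80], who found geometrically accumulating contacts with a third order state constraint. His example is the case $m=3$, $p=2$, $a=0$ of Section 4. A third order analogue with bounded control is solved in [W24]. The main new point here is that, in every order, the self-similar solutions can be counted exactly and every accumulation is asymptotic to one of them. The counting function of Section 3, and its use to reduce the dynamics to a plane, are adapted from Mallet-Paret and Smith [M90]. Their theorem concerns smooth systems with strict feedback, so we prove what we need.

Section 2 derives the Kuhn–Tucker conditions and settles the finite cases. Section 3 counts sign changes, and Section 4 finds the self-similar solutions. The main theorem is in Section 5. Section 6 treats the dependence on the data.

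We write $M:=2m-1$ and $\varepsilon:=(-1)^{m+1}$. Functions of locally bounded variation are taken right continuous, and $K$ denotes various positive constants. For a vector $w$, $V(w)$ is its number of sign changes after zeros are deleted, and $V(0):=0$.

## 2. KUHN–TUCKER CONDITIONS

**PROPOSITION 2.1.** *Let $u$ solve* (1.1), *and put $y:=u^{(j)}$. On each $I=(t_i,t_{i+1})$ there are a polynomial $\sigma$ of degree $<j$ ($\sigma=0$ if $j=0$) and a locally finite measure $\mu$ such that*

$$y^{(m)}=\phi(s),\qquad(-1)^ms^{(m)}=\mu-\sigma,\qquad y\ge0,\quad\mu\ge0,\quad y\mu=0.\tag{2.1}$$

*If $j=1$ and $d$ is strictly increasing, the second equation holds on all of $\mathbb R$, with $s$ and $\sigma$ extended by zero and with $\mu\ge0$ carried by the zeros of $y$ in $[t_1,t_n]$.*

*Proof.* If $y=0$ on $I$, take $\sigma=\mu=0$. Otherwise $y>0$ on a compact interval $J\subset I$. Choose $\eta_0,\dots,\eta_{j-1}\in C_c^\infty(J)$ biorthogonal to $1,\dots,x^{j-1}$, and put $\sigma:=-\sum_l(\int s\eta_l^{(m)})x^l$.

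Let $\eta\in C_c^\infty(I)$ satisfy $y+h\eta\ge0$ for small $h>0$. Then $\eta-\sum_l(\int x^l\eta)\eta_l$ has the same property, and it is the $j$th derivative of a function supported in $I$. Minimality gives $\int(s\eta^{(m)}+\sigma\eta)\ge0$. This applies to every $\eta\ge0$ and to every $\eta$ supported in $\{y>0\}$, which proves (2.1).

For the last assertion, take any smooth $\eta$ on $\mathbb R$ and correct its integral over each $(t_i,t_{i+1})$ in the same way. ■

We call $\sigma$ the *multiplier*. Conversely, suppose that (2.1) holds in the global sense just described, where $\sigma$ is a combination of the B-splines of order $j\ge1$ with knots $t_i$. If $Av=0$ and $u+v\in C$, then

$$\int sv^{(k)}=\int v^{(j)}\,d\mu-\int\sigma v^{(j)}=\int v^{(j)}\,d\mu\ge0.\tag{2.2}$$

Hence $u$ solves (1.1) for its own data.

From now on, a *solution* is any $y$ that satisfies (2.1) on an interval, for a given locally bounded $\sigma$. Its *state* is

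$$z=(z_0,\dots,z_M):=(y,\dots,y^{(m-1)},s,\dots,s^{(m-1)}).$$

The entries with $l<M$ are continuous, and $(-1)^mz_M+\int\sigma$ is nondecreasing. The reflected function $y(-x)$ is a solution for $\sigma(-x)$, with state $((-1)^lz_l(-x))_l$. If $\sigma\ge0$, then $0$ is a solution, with $\mu=\sigma$.

For two solutions $y,\tilde y$ we write $w:=z-\tilde z$. Then $w_l'$ has the sign of $w_{l+1}$ for $l<M$. We say that $w$ *vanishes at* $x$ if $w(x-)=0$ or $w(x+)=0$.

**LEMMA 2.1.** *Let $y,\tilde y$ be solutions with the same $\sigma$, and put $Q(w):=\sum_{l<m}(-1)^lw_{m-1-l}w_{m+l}$. Then*

$$dQ(w)=(\phi(s)-\phi(\tilde s))(s-\tilde s)\,dx+y\,d\tilde\mu+\tilde y\,d\mu\ge0.\tag{2.3}$$

*In particular, if $w$ vanishes at two points, it is zero between them.*

*Proof.* The derivative of the sum telescopes to $w_{m-1}'w_m\,dx-w_0\,d(\mu-\tilde\mu)$, which is (2.3). Between two zeros of $Q$ we therefore have $s=\tilde s$, and $w_0$ is a polynomial of degree $<m$. If $w$ vanishes at one of them, this polynomial is zero. ■

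The next lemma is an instance of the energy method for dead cores; cf. [B84].

**LEMMA 2.2.** *Let $y_\nu$ be solutions with $\sigma_\nu\ge c>0$ on a compact interval $J$, and let $y_\nu\to0$ in $W_p^m(J)$. Then $y_\nu=0$ on the middle half of $J$ for large $\nu$.*

*Proof.* Take $J=[-2,2]$, drop $\nu$, and put $E(R):=\int_{-R}^R(|y^{(m)}|^p+y)$. We may assume $E(2)\le1$. For $1\le R'<R\le2$, test (2.1) with $y$ times a cutoff function to get

$$E(R')\le K(R-R')^{-m}E(R)^{1-1/p}\sum_{l<m}\|y^{(l)}\|_{L_p(-R,R)}.$$

The Gagliardo–Nirenberg inequality [N59] gives $\theta<1$ such that $\|y^{(l)}\|_p\le K(\|y^{(m)}\|_p+\|y\|_1)^\theta\|y\|_1^{1-\theta}$ on $(-R,R)$ for $l<m$. Hence

$$E(R')\le K(R-R')^{-m}E(R)^{1+\gamma},\qquad\gamma:=(1-\theta)(1-1/p)>0.$$

If $E(2)$ is small, induction yields $E(1+2^{-i})\le2^{-mi/\gamma}E(2)$. So $E(1)=0$. ■

A *knot sequence* is a strictly monotone convergent sequence consisting of all the knots in a one-sided open neighborhood of its limit.

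**THEOREM 2.1.** *If $j=0$ or $m\le2$, the solution of* (1.1) *has finitely many knots. In general, all but finitely many knots belong to at most $2j(n-1)$ knot sequences. If such a sequence decreases to $\xi$, then $z(\xi+)=0$, and on some $(\xi,\xi+\delta)$ we have $\sigma>0$ and $z$ vanishes nowhere. The reflected statement holds for increasing sequences.*

*Proof.* A knot other than a site lies on the boundary of $\{y=0\}$. Apart from finitely many points, each $(t_i,t_{i+1})$ splits into at most $j$ open intervals on which $\sigma>0$ and finitely many on which $\sigma\le0$. Let $J$ be one of them.

If $\sigma\le0$ on $J$, then $z_M$ is monotone. So $J$ splits into finitely many intervals and points on each of which $\operatorname{sgn}z_M$ is constant. The same follows successively for $z_{M-1},\dots,z_0$. Thus $J$ contains finitely many knots.

Now let $\sigma>0$ on $J$, and use Lemma 2.1 with $\tilde y=0$. If $m\le2$, then $Q(z)=0$ at every zero of $y$ in $J$. Hence the zero set is connected.

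If $m\ge3$, let zeros of $y$ in $J$ accumulate at $\xi\in\bar J$ from one side. By Rolle's theorem, so do zeros of $z_1,\dots,z_{M-1}$, and $z_M$ does not keep one strict sign there. Since $z_M$ has a one-sided limit in $[-\infty,\infty]$, this limit is $0$. Successively, all entries tend to $0$.

By Lemma 2.1, the set of these points $\xi$ is empty or is an interval $[\xi_-,\xi_+]$, possibly a point, on which $y=0$. In the second case $z$ vanishes nowhere else in $J$. The remaining zeros can accumulate only at $\xi_-$ from the left and at $\xi_+$ from the right. ■

The proof applies to every solution with a piecewise polynomial multiplier. In the rest of the article, $m\ge3$.

## 3. COUNTING SIGN CHANGES

For $w\ne0$, let $S(w)$ be the least integer that is $\ge V(w)$ and $\equiv m-1\pmod2$. If $w_*$ is the first nonzero entry, then

$$S(w)=V(w_0,\dots,w_M,\varepsilon w_*).\tag{3.1}$$

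Both $V$ and $S$ are lower semicontinuous.

**PROPOSITION 3.1.** *Let $y,\tilde y$ be solutions with the same $\sigma$ on $(x_1,x_2)$, and suppose that $w$ vanishes nowhere there. Then $S(w(x))$ is nonincreasing. If it is constant near a point $x$ with $w_0(x)=w_1(x)=0$, then*

$$w_2(x)\ne0\qquad\text{and}\qquad V(w(x))>V(w(x-)).\tag{3.2}$$

*Proof.* Where $w_0>0$ we have $dw_M=\varepsilon\,d\tilde\mu$, and where $w_0<0$ we have $dw_M=-\varepsilon\,d\mu$. So, off the zeros of $w_0$, the entry $w_M$ can move only in the direction of $\varepsilon w_0$.

Just to the right of $x$, the nonzero entries of $w(x)$ keep their signs. A zero entry takes the sign of the next nonzero entry, if there is one. In particular, $w_0$ has the sign of $w_*(x)$. The trailing zero entries therefore remain zero or take the sign of $\varepsilon w_*(x)$. By (3.1), $S$ is constant on some $[x,x+\delta)$.

Let $w(x-)$ have $l$ leading zeros. Each of them produces an additional sign change just to the left of $x$. Thus, for $x'<x$ close to $x$,

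$$V(w(x'))\ge V(w(x-))+l,\qquad V(w(x))\le V(w(x-))+1.\tag{3.3}$$

If $l\ge1$, this gives $S(w(x'))\ge S(w(x))$. If $l=0$, a jump of $w_M$ is in the direction of $\varepsilon w_0$ and cannot increase (3.1), so the same inequality holds. These two local properties imply monotonicity.

If $l\ge2$ and (3.2) fails, then (3.3) gives $V(w(x'))\ge V(w(x))+2$. So $S$ drops at $x$. ■

*Remarks.* (1) The proof extends the monotonicity to $x_1$ if $w(x_1+)$ exists and is nonzero. It extends it to $x_2$ if $w$ does not vanish there and the solutions continue past $x_2$, even with different multipliers.

(2) Without assuming equal multipliers, suppose that $w_M'$ is a constant $c\ne0$ on $(x_1,x_2)$. The same local argument shows that $V(w,c)$ is nonincreasing, as in the Budan–Fourier theorem. Hence $V(w(x))\le V(w(x_1+))+1$ on $(x_1,x_2)$.

(3) If $w$ vanishes at $x$ and $w_M$ is a polynomial just to the right of $x$, then $V(w)=0$ just to the right of $x$.

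We write $y_\nu\to y$ if the states are locally uniformly bounded and converge at the continuity points of $z$. The entries with $l<M$ then converge locally uniformly. By Helly's theorem, solutions with locally uniformly bounded states and locally uniformly convergent multipliers have a subsequence converging to a solution.

A point is *regular* for the pair $y,\tilde y$ if both states are continuous there and no entry of $w$ is zero. At a regular point of a limit pair, the approximating pairs eventually have the same value of $S$ as the limit. Every open interval on which $w_M\not\equiv0$ contains regular points. Indeed, $w_M$ has one strict sign on a subinterval, and there each entry has finitely many zeros.

## 4. SELF-SIMILAR SOLUTIONS

Fix an integer $a\ge0$, and take $\sigma(x)=x^a$ on $(0,\infty)$. Put

$$\alpha:=m+r(m+a),\qquad\alpha_l:=\alpha-l\ \ (l<m),\qquad\alpha_l:=a+2m-l\ \ (l\ge m).$$

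The dilation $(D_\lambda y)(x):=\lambda^{-\alpha}y(\lambda x)$ maps solutions to solutions, and replaces $z_l$ by $\lambda^{-\alpha_l}z_l(\lambda x)$. A *cycle* with ratio $\rho>1$ is a solution $Y=D_\rho Y$ whose zeros are exactly the integer powers of $\rho$.

**THEOREM 4.1.** *There are exactly $L=\lfloor(m-1)/2\rfloor$ cycles $Y_1,\dots,Y_L$. Their ratios satisfy $\rho_1<\dots<\rho_L$, and the state of $Y_i$ has $S\equiv m+1-2i$.*

The proof uses a periodic form of Rolle's theorem. A dot or $\partial$ denotes $d/dt$.

**LEMMA 4.1.** *Let $g_0,\dots,g_M$ be $1$-periodic. For $l<M$, let $g_l$ be absolutely continuous, and let $(\partial+\beta_l)g_l$ have the sign of $g_{l+1}$ a.e., where $\beta_l\ge0$. Let $g_M$ be piecewise continuous, with finitely many zeros and at most two sign changes per period. Suppose that $g_0$ has a zero. Then, for $1\le l<M$, $g_l$ has exactly two zeros per period. They are sign changes, and they strictly interlace the sign changes of $g_{l+1}$.*

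*Proof.* Argue downward in $l$. If $g_{l+1}$ did not change sign, $e^{\beta_lt}g_l$ would be strictly monotone. Then the periodic function $g_l$ would have no zero, and neither would $g_{l-1},\dots,g_0$.

So $g_{l+1}$ has two sign changes per period, and $g_l$ has at most one zero on each closed interval between them. For $l\ge1$, the preceding argument shows that $g_l$ must also change sign. The assertion follows. ■

*Proof of Theorem 4.1.* **Step 1: the phase.** For $\beta>0$ and $1$-periodic $g$, put

$$R_\beta g(t):=\int_0^\infty e^{-\beta h}g(t-h)\,dh,\qquad H_\beta(t):=\sum_{i\in\mathbb Z,\ i\le t}e^{-\beta(t-i)}.$$

Thus $R_\beta=(\partial+\beta)^{-1}$, and $H_\beta$ is periodic, decreases on $[0,1)$, and jumps by $1$ at the integers.

Write $\rho=e^\tau$ and $x=e^{\tau t}$. For a cycle, the functions $x^{-\alpha_l}z_l(x)$ are $1$-periodic in $t$. The last one is $(-1)^m(\mu\{1\}H_{\tau\alpha_M}-1/(a+1))$. Here $\mu\{1\}>0$, since otherwise all of them would be constant. After multiplication by positive constants, they become the functions

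$$\begin{gathered}Z_M=(-1)^m(H_{\beta_M}-\kappa),\qquad Z_{m-1}=R_{\beta_{m-1}}\phi(Z_m),\\ Z_l=R_{\beta_l}Z_{l+1}\quad(l\ne m-1,M),\end{gathered}\tag{4.1}$$

with $\beta_l=\tau\alpha_l$ and $\kappa>0$. Conversely, (4.1) with such parameters gives a cycle if $Z_0\ge0$ and its zero set is $\mathbb Z$.

Now allow any $\beta\in(0,\infty)^{2m}$. The function $Z_0$ is strictly monotone in $\kappa$, and it has opposite strict signs for $\kappa=\inf H_{\beta_M}$ and $\kappa=\sup H_{\beta_M}$. So exactly one $\kappa=\kappa(\beta)$ gives $\min Z_0=0$. It lies between these two values and is continuous in $\beta$. We make this choice, so that Lemma 4.1 applies.

Let $\zeta_M\in[0,1)$ be the point where $Z_M$ changes from negative to positive. It is $0$ iff $m$ is even. For $l=M-1,\dots,1$, let $\zeta_l$ be the first zero of $Z_l$ after $\zeta_{l+1}$. These are all upward sign changes, and they are continuous in $\beta$. Put $\vartheta:=\zeta_1>0$.

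A zero of $Z_0\ge0$ is a zero of $Z_1$ at which $\ddot Z_0=Z_2\ge0$. Hence the zeros of $Z_0$ are the points of $\vartheta+\mathbb Z$, and $\ddot Z_0(\vartheta)>0$. The cycles thus correspond to the values of $\tau$ for which $\vartheta$ is an integer.

Number the sign changes of $Z_l$ consecutively, giving $\zeta_l$ the number $1$. Let $\nu_l(t)$ be the number of the last one before $t$. By interlacing, $\nu_{l+1}-\nu_l\in\{0,1\}$. Therefore, away from the sign changes,

$$V(Z_1,\dots,Z_M)=\nu_M-\nu_1.\tag{4.2}$$

Suppose that $\vartheta$ is an integer and $t$ is slightly larger. Then $Z_0,Z_1>0$ and $\nu_1=1$, while $\nu_M$ is $2\vartheta+1$ for even $m$ and $2\vartheta$ for odd $m$. Hence

$$S=2\vartheta+1\quad(m\text{ even}),\qquad S=2\vartheta\quad(m\text{ odd}).\tag{4.3}$$

This value is constant along the cycle, since $S$ is nonincreasing and periodic.

**Step 2: $\vartheta\to L+\frac12$ as $\tau\to0$.** The function $Z_M$ is bounded, and each $Z_l$ has a zero. So, along subsequences, the $Z_l$ converge uniformly. In the limit, $Z_M=(-1)^m(c-t)$ on $[0,1)$, $\dot Z_{m-1}=\phi(Z_m)$, and $\dot Z_l=Z_{l+1}$ for the other $l<M$.

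The right-hand sides have mean zero. Thus $c=\frac12$. Since $\phi$ is odd and strictly increasing, downward induction shows that $Z_l$ is odd for odd $l$ and even for even $l$. By Lemma 4.1, the sign changes for odd $l$ are exactly the points of $\frac12\mathbb Z$, and $\zeta_l=\zeta_{l+2}+\frac12$ for odd $l<M$. Finally, $\zeta_M$ is $0$ for even $m$ and $\frac12$ for odd $m$. So $\zeta_1=L+\frac12$.

**Step 3: $\vartheta<1$ for large $\tau$.** Return to the variable $x$. Up to a positive factor, $(-1)^mz_M$ equals $c^{a+1}-x^{a+1}$ on $[1,\rho)$, where $1<c<\rho$, and has modulus at most $1$ on $(0,1)$. The other entries are obtained by integration from $0$.

If $c\ge\sqrt\rho$, put $b:=\sqrt c$ and divide $(-1)^mz_M(bx)$ by $c^{a+1}$. Otherwise put $b:=\rho/2$ and divide by $b^{a+1}$. As $\rho\to\infty$, the quotient tends boundedly on $(0,1]$ to $1$ in the first case and to $-x^{a+1}$ in the second.

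So, for large $\rho$, all $z_l(b)$ have the same strict sign. It is positive because $z_0\ge0$. At the corresponding point $t\in(0,1)$, (4.2) gives $\nu_1=\nu_M=1$. Hence $\vartheta<1$.

**Step 4: $\partial\vartheta/\partial\beta_l<0$ for every $l$.** Write $F:=Z_0$ and $G:=Z_m$. Since $m\ge3$, $G$ is $C^1$, and its zeros are simple by Lemma 4.1. Hence $\phi'(G)\in L_1$, and $G\mapsto\phi(G)$ is continuously differentiable from $C^1$ to $L_1$ near $G$. It follows that $F\in C^2$ depends in a $C^1$ manner on $(\beta,\kappa)$. Define

$$Tg:=R_{\beta_0}\cdots R_{\beta_{m-1}}(\phi'(G)g).$$

Then $T1>0$, $TG=rF$, and $T\dot G=\dot F$.

The implicit function theorem applies to $F(\vartheta)=\dot F(\vartheta)=0$ in the unknowns $(\kappa,\vartheta)$. Let $h$ be the derivative of $F$ with respect to $\beta_l$, with $\kappa=\kappa(\beta)$. Then

$$h(\vartheta)=0,\qquad\partial\vartheta/\partial\beta_l=-\dot h(\vartheta)/\ddot F(\vartheta).$$

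We must show that $\dot h(\vartheta)>0$. The $\beta$-derivatives of $R_\beta$ and $H_\beta$ are $-R_\beta^2$ and $-R_\beta H_\beta$.

If $l<m$, then $h=-R_{\beta_l}F+cT1$, and $h(\vartheta)=0$ forces $c>0$. Thus

$$\dot h(\vartheta)=(\partial+\beta_l)h(\vartheta)=c\,(\partial+\beta_l)T1(\vartheta)>0.$$

If $l\ge m$, then $h=h_{\beta_l}$, where $h_\gamma:=T(c_\gamma-R_\gamma G)$ and the constant $c_\gamma$ is fixed by $h_\gamma(\vartheta)=0$. We have

$$\gamma^2h_\gamma+\gamma rF=T(\gamma^2c_\gamma+\gamma R_\gamma\dot G).$$

As $\gamma\to\infty$, $\gamma R_\gamma\dot G\to\dot G$ uniformly. Evaluating the identity and its derivative at $\vartheta$ gives $\gamma^2c_\gamma\to0$ and $\gamma^2\dot h_\gamma(\vartheta)\to\ddot F(\vartheta)>0$. By continuity, it remains to prove that $\dot h_\gamma(\vartheta)\ne0$ for all $\gamma>0$.

Suppose that $\dot h_\gamma(\vartheta)=0$. For a suitable $b$, the function $g_m:=c_\gamma+bG-R_\gamma G$ is such that $g_0:=Tg_m$ has a triple zero at $\vartheta$. Put $g_{i+1}:=(\partial+\beta_i)g_i$ for $i\ne m-1$. Then

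$$g_M=\text{const}+bZ_M-R_\gamma Z_M.$$

Since $R_\gamma H_\beta=(H_\beta-H_\gamma)/(\gamma-\beta)$, this is on $(0,1)$ a nontrivial combination of $1$, $e^{-\beta_Mt}$, and $e^{-\gamma t}$. The last is replaced by $te^{-\gamma t}$ if $\gamma=\beta_M$. So $g_M$ has at most two zeros in $(0,1)$. Its number of sign changes per period is even, and hence at most two. By Lemma 4.1, $g_1$ and $g_2$ have no common zero. This contradicts the triple zero.

Consequently $\vartheta$ decreases strictly with $\tau$. It takes each of the values $L,\dots,1$ once, and no other integer value. Setting $\vartheta=L+1-i$ in (4.3) completes the proof. ■

**EXAMPLE.** Let $p=2$. Up to sign and an additive constant, $Z_0$ is the divided difference of $\beta\mapsto H_\beta$ at $\tau(a+1),\dots,\tau(a+2m)$. The condition $\dot Z_0(0)=0$ shows that each $\rho_i$ is an algebraic number satisfying

$$\sum_{l=1}^{2m}(-1)^l\binom{2m-1}{l-1}\frac{a+l}{\rho^{a+l}-1}=0.$$

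For $m=3$ and $a=0$, which corresponds to monotone interpolation with $k=4$, one finds numerically $\rho_1\approx3.13$.

## 5. ACCUMULATION OF KNOTS

**THEOREM 5.1.** *Let $y$ be a solution on $(0,\delta)$, where $\sigma>0$ is continuous and $\sigma(x)/x^a\to1$ as $x\to0$. Suppose that $z(0+)=0$, that $z$ vanishes nowhere in $(0,\delta)$, and that zeros of $y$ accumulate at $0$. Then these zeros form, near $0$, a knot sequence $e_1>e_2>\cdots$. For some $i\in\{1,\dots,L\}$,*

$$S(z)=m+1-2i\ \text{ near }0,\qquad D_{e_\nu}y\to Y_i,\qquad e_\nu/e_{\nu+1}\to\rho_i.$$

By Proposition 3.1 with $\tilde y=0$, we may shrink $\delta$ so that $S(z)$ is a constant $N$. We call $N$ the *index* of the sequence.

A *profile* of index $N$ is a solution on $(0,\infty)$, with $\sigma=x^a$, such that $z(0+)=0$, $z$ vanishes nowhere else, $S(z)\equiv N$, and the zeros of $y$ accumulate at both $0$ and $\infty$. The proof rests on two lemmas about profiles.

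**LEMMA 5.1.** *Let $y$ be as in Theorem 5.1, with $S(z)\equiv N$, and let $\lambda_\nu\to0$. Alternatively, let $y$ be a profile of index $N$, and let $\lambda_\nu\to0$ or $\infty$. Then every zero $e$ of $y$ has $y''(e)>0$ and $\mu\{e\}>0$. A subsequence of $D_{\lambda_\nu}y$ converges to a profile of index $N$, and locally the zeros converge one-to-one to those of the limit.*

*Proof.* Put $P:=(-1)^mz_M$, which can jump only upward. At a zero $e$, (3.2) gives $y''(e)>0$ and $P(e-)\le0<P(e)$. So the zeros are isolated atoms of $\mu$. Between them, $P'=-\sigma$. Therefore

$$|P(x)|\le\int_0^e\sigma\qquad\text{whenever }0<x<e\text{ and }y(e)=0.\tag{5.1}$$

We claim that the ratios $e/e'$ of consecutive zeros $e'<e$ are bounded, near $0$ in the first case and everywhere in the second. Otherwise, by (5.1), a sequence of the dilates $D_ey$ converges on $(0,1)$ to a solution without multiplier mass, for which

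$$s=c_1x^{m-1}+c_2x^{m+a},\qquad c_2\ne0.$$

The limit has an $m$-fold zero at $0$ and a double zero at $1$. By Rolle's theorem, $s$ then has two zeros in $(0,1)$, which is impossible.

The claim and (5.1) give $|z_l(x)|\le Kx^{\alpha_l}$. So a subsequence of $D_{\lambda_\nu}y$ converges to a solution $\bar y$. It obeys the same bounds and has a zero in every interval $[x,Kx]$.

If $\bar z$ vanished at some $x>0$, then $\bar y=0$ on $(0,x)$ by Lemma 2.1. By Lemma 2.2, $y$ would vanish on an interval, contrary to the hypothesis. Thus $\{\bar y>0\}$ is dense. On its components $\bar z_M$ is strictly monotone, so the regular points of the pair $\bar y,0$ are dense. At these points $S(\bar z)=N$, and by monotonicity this holds everywhere.

So $\bar y$ is a profile. Each of its zeros is an atom, and hence a limit of zeros. Since $\bar y''>0$ there and the convergence is in $C^2$, each approximant eventually has exactly one zero nearby. ■

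**LEMMA 5.2.** *Every profile is a dilate of a cycle.*

*Proof.* Let $y$ be a profile of index $N$. For $\lambda>0$, let $w^\lambda$ be the difference of the states of $y$ and $D_\lambda y$. By Lemma 2.1, there is $x_\lambda\in[0,\infty]$ such that $w^\lambda$ is zero on $(0,x_\lambda)$ and vanishes nowhere in $(x_\lambda,\infty)$.

If $x_\lambda<\infty$, regular points occur arbitrarily near both ends of the latter interval. Indeed, $w_M^\lambda\equiv0$ just to the right of $x_\lambda$ would give $w^\lambda\equiv0$ there. If $w_M^\lambda\equiv0$ near $\infty$, then $w_0^\lambda$ would eventually have one strict sign. But the two measures would then have the same atoms near $\infty$, and $w_0^\lambda=0$ at these.

Call $y$ *rigid* if, for each $\lambda$, $S(w^\lambda)$ has the same value at all regular points. In that case $S(w^\lambda)$ is constant on $(x_\lambda,\infty)$, and Proposition 3.1 gives:

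$(*)$ *If $w_0^\lambda(x)=w_1^\lambda(x)=0$, and either $y(x)>0$ or $w_2^\lambda(x)=0$, then $y=D_\lambda y$ on $(0,x]$.*

**Step 1.** Every limit of $D_{\lambda_\nu}y$, with $\lambda_\nu\to0$ or $\infty$, is rigid. At a regular point $x$ of the limit pair, the value of $S$ is $S(w^\lambda(\lambda_\nu x))$ for large $\nu$. This does not depend on $x$, because a bounded monotone integer-valued function is constant near each end of its domain.

**Step 2.** Let $y$ be rigid, with zeros $\dots<e_0<e_1<\cdots$, and put $b_i:=e_i^{2-\alpha}y''(e_i)>0$. We show that $(b_i)$ is monotone, and that $y$ is a dilate of a cycle if $(b_i)$ is constant.

If $b_i=b_{i+1}$, apply $(*)$ with $\lambda=e_{i+1}/e_i$ and $x=e_i$. It gives $y=D_\lambda y$ on $(0,e_i]$, so $e_{l+1}=\lambda e_l$ and $b_l=b_i$ for all $l\le i$. This proves the second assertion. It also reduces the first to excluding

$$(b_{i+1}-b_i)(b_{i+2}-b_{i+1})<0.\tag{5.2}$$

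Put $f:=(x^{-\alpha}y)^{1/2}$. As $x$ runs over $(e_i,e_{i+1})$, the point $(f,xf')$ traces a curve $\Gamma_i$ in the open right half-plane, from $(0,\sqrt{b_i/2})$ to $(0,-\sqrt{b_{i+1}/2})$. Under (5.2), the endpoints of $\Gamma_i$ and $\Gamma_{i+1}$ alternate on the boundary line. So the curves meet, say at parameters $x$ and $\lambda x$. Then $(*)$ applies at $x$ and gives $b_i=b_{i+1}$, a contradiction.

**Step 3.** Let $y$ still be rigid, and take limits of $D_{e_i}y$ along subsequences $i\to\infty$ and $i\to-\infty$. They are rigid profiles of index $N$. Their sequences $b$ are constant and equal to the respective limits of $(b_i)$. By Step 2 they are cycles, and by Theorem 4.1 they are the same cycle. The monotone sequence $(b_i)$ thus has equal limits at both ends and is constant. Hence every rigid profile is a dilate of a cycle.

**Step 4.** Let $y$ be any profile. By Steps 1 and 3, there is a cycle $Y$ of index $N$, with ratio $\rho$, say. Moreover, there are $\lambda_\nu\to0$ and $\lambda'_\nu\to\infty$ with $D_{\lambda_\nu}y\to Y$ and $D_{\lambda'_\nu}y\to Y$.

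If $\lambda$ is not a power of $\rho$, the pair $Y,D_\lambda Y$ has a regular point $x$. For large $\nu$,

$$S(w^\lambda(\lambda_\nu x))=S(w^\lambda(\lambda'_\nu x)).$$

Hence $x_\lambda=0$ and $S(w^\lambda)$ is constant. For the remaining $\lambda$, the signs of $w^\lambda$ at two given regular points survive a small change of $\lambda$, so $S$ has the same value at both. Thus $y$ is rigid, and Step 3 applies. ■

*Proof of Theorem 5.1.* By Lemma 5.1, the zeros near $0$ are isolated atoms of $\mu$, so they form a knot sequence. By both lemmas, every subsequence of $D_{e_\nu}y$ has a further subsequence converging to a dilate of a cycle of index $N$. There is only one such cycle $Y_i$. The limit vanishes at $1$, so it is $Y_i$ itself. Convergence of the zeros gives the ratio. ■

We now obtain the main result.

**THEOREM 5.2.** *Let $j\ge1$, $m\ge3$, and $d\in AC$. All but finitely many knots of the solution of* (1.1) *belong to at most $2j(n-1)$ knot sequences. Let $e_\nu\to\xi$ be one of them, and let $a<j$ be the order of vanishing at $\xi$ of the polynomial $\sigma$ on the side of the sequence. Then* (1.3) *holds, with the ratios of Theorem 4.1.*

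*Proof.* Use Theorem 2.1. After a translation and possibly a reflection, $e_\nu\downarrow0$ and $\sigma(x)\sim cx^a$ with $c>0$. Theorem 5.1 applies to $c^{-r}y$. ■

## 6. DEPENDENCE ON THE DATA

The first lemma uses the criterion for the Slater condition in [Z93, Proposition 5.1], adapted to our cone.

**LEMMA 6.1.** *Let $j\ge1$, and suppose that $y=u^{(j)}$ is not identically zero on any $(t_i,t_{i+1})$. Then $d\in\operatorname{int}AC$. If interior sites and data converge to the given ones, the solutions converge to $u$ in $W_p^k$. The polynomial pieces of the multipliers converge, and so do the states at every point of $\{y>0\}$ other than a site.*

*Proof.* The $n-j$ B-splines of order $j$ are linearly independent on $\{y>0\}$. Choose smooth $\eta_l$, compactly supported in that set, biorthogonal to them. Then $A$ is invertible on $\{v:v^{(j)}\in\operatorname{span}(\eta_l)\}$, and remains so for nearby sites.

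The perturbed problems therefore have admissible functions tending to $u$. Their solutions satisfy $\limsup\|u_\nu^{(k)}\|_p\le\|u^{(k)}\|_p$. Every weak limit point is admissible, and hence equals $u$. Uniform convexity gives strong convergence.

On a compact interval in $\{y>0\}$ that contains no site, the $s_\nu$ are eventually polynomials of degree $<k$. So they converge with all derivatives. ■

**THEOREM 6.1.** *Let $j\ge1$ and $m\ge3$, and fix any $n\ge2k+2$ sites. For each $0\le a<j$ and $1\le i\le L$, there are data for which the solution has a knot sequence with the corresponding ratio $\rho_i$. For $a=0$ and $i=1$, this happens on a nonempty open subset of $AC$.*

*Proof.* Let $I:=[t_{k+1},t_{k+2}]$. We first show how to continue a solution on $I$ that has a polynomial multiplier of degree $<j$ and satisfies $y(t_{k+2})>0$.

Near $t_{k+2}$, $s$ is a polynomial of degree $<k$. So it has a continuation to the right of the form $\sum_{l=k+2}^{2k+1}c_l(t_l-x)_+^{k-1}$. Add $K$ times the B-spline of order $k$ with knots $t_{k+2},\dots,t_{2k+2}$, and continue $y$ by $y^{(m)}=\phi(s)$. This $y$ increases with $K$ and tends to $\infty$ uniformly on compact subsets of $(t_{k+2},t_n]$. For large $K$ it is therefore positive on $[t_{k+2},t_n]$. The multiplier continues as a spline of order $j$ with simple knots at the sites, and it vanishes beyond $t_n$.

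For the first assertion, let $u=0$ on $[t_1,t_{k+1}]$. On $I$, take $y(x)=(D_\lambda Y_i)(x-t_{k+1})$, with $\lambda$ chosen so that $y(t_{k+2})>0$, and continue as above.

If $u+v$ is admissible for the data $Au$, its $j$th divided differences on $t_1,\dots,t_{k+1}$ vanish. Hence $v=0$ on $[t_1,t_{k+1}]$. To the right of $t_{k+1}$, $\sigma$ is a combination of the functions $(t_l-x)_+^{j-1}$, so $\int\sigma v^{(j)}=0$ by Taylor's formula. Thus (2.2) holds, and $u$ is optimal.

For the second assertion, take $a=0$ and points $\xi_-<\xi_+$ inside $I$. On the three parts of $I$, from left to right, let $y$ equal $Y_1(\xi_--x)$, $0$, and $Y_1(x-\xi_+)$. Choose $\xi_\pm$ so that $y>0$ at both ends of $I$. Continue to the right and, by reflection, to the left. By (2.2), a $j$-fold integral $u$ of $y$ is optimal for $d:=Au$, and Lemma 6.1 applies.

Fix a regular point $x_2\in(\xi_+,t_{k+2})$ of the pair $y,0$. By Lemmas 6.1 and 2.2, the solution $\tilde y$ for any data close enough to $d$ has $\tilde\sigma\ge\frac12$ on $I$ and $S(\tilde z(x_2))=m-1$, and it vanishes on a subinterval of $(\xi_-,\xi_+)$.

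Let $\xi<x_2$ be the right end of the maximal interval of zeros containing it. By Lemma 2.1 and Proposition 3.1, $S(\tilde z)\ge m-1\ge2$ on $(\xi,x_2]$. By Remark (3), knots accumulate at $\xi$ from the right. By Theorem 5.1, their index is $m-1$ and their ratio is $\rho_1$. ■

For the rest of the article let $j=1$, so that $a=0$ and $\sigma$ is a constant $\sigma_l$ on $(t_l,t_{l+1})$. Fix $t_1$, $t_n$, and $d_1=0$. Let $\mathcal P\subset\mathbb R^{2n-3}$ be the open set of all $(t_2,\dots,t_{n-1},d_2,\dots,d_n)$ with strictly increasing sites and data.

**THEOREM 6.2.** *Let $j=1$ and $k\ge4$. Outside a subset of $\mathcal P$ of first category, the solution $u$ of* (1.1) *has the following properties:*

(a) *every knot sequence has ratio $\rho_1$;*

(b) *every end of a maximal interval of constancy of $u$, other than a site, is the limit of a knot sequence.*

*In particular, such a $u$ has infinitely many knots unless it is strictly increasing.*

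We need to carry Proposition 3.1 across points where $w$ vanishes.

**LEMMA 6.2.** *Let $y,\tilde y$ be solutions on $(x_1,x_2+\delta)$, with bounded states and step function multipliers that agree on $(x_1,x_2)$. Let $N\ge0$ and $N\equiv m-1\pmod2$. Suppose that $V(w(x_1+))\le N$, and that every knot sequence of $y$ or $\tilde y$ decreasing to a point of $[x_1,x_2)$ has index at most $N$. Then $V(w(x_2))\le N$.*

*Proof.* For nonzero vectors, $V\le N$ is equivalent to $S\le N$. The set where $w$ vanishes is closed, and $V(w)=0$ on it. By Proposition 3.1 and Remark (1), only one case needs proof. This is the case in which $w$ vanishes at $x_0\in[x_1,x_2)$, with $w(x_0+)=0$, and nowhere in $(x_0,x_2]$. It suffices to show that $S(w)\le N$ just to the right of $x_0$.

If no knot sequence decreases to $x_0$, this follows from Remark (3). Otherwise, suppose that $y$ has one. Then $z(x_0+)=\tilde z(x_0+)=0$, and $\sigma$ is a positive constant on some $J=(x_0,x_0+\delta')$.

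The function equal to $0$ on $(x_0,x_0+h]$ and to $\tilde y(x-h)$ afterward is a solution on $J$. The difference $w^h$ between $z$ and its state equals $z$ near $x_0$. By Lemma 2.1 and Proposition 3.1, $S(w^h)\le N$ throughout $J$. Let $h\downarrow0$. Lower semicontinuity gives $S(w)\le N$ at the continuity points of $\tilde z$, and monotonicity gives it on all of $J$. ■

*Proof of Theorem 6.2.* By reflection, it is enough to treat decreasing sequences and right ends. For $1\le l<n$ and rational $x_*$ and $\eta>0$, let $B$ be the set of points of $\mathcal P$ such that

$$t_l+\eta\le x_*\le t_{l+1}-\eta,\qquad y(x_*)\ge\eta,\qquad\sigma_l\ge0,$$

and such that, for some $\xi\in[t_l,x_*]$,

(i) $y\chi_{(\xi,\infty)}$ is a solution on $(-\infty,t_{l+1})$ with constant multiplier $\sigma_l$;

(ii) $V(z(x))\le m-3$ whenever $\xi<x\le x_*$ and $y(x)>0$.

By Theorem 5.1 and Remark (3), every point at which (a) or (b) fails in this direction lies in one of these countably many sets. Each $B$ is closed in $\mathcal P$. This follows from Lemma 6.1, the lower semicontinuity of $V$, and the fact that (2.1) passes to limits in $W_p^m$. Suppose that some $B$ contains an open ball $U$. We derive a contradiction.

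First, the continuous map from $U$ to the vectors $(t_2,\dots,t_{n-1},\sigma_1,\dots,\sigma_{n-1})$ is one-to-one. Let $y,\tilde y$ belong to two points with the same image. Testing their global equations with $y-\tilde y$ gives $s=\tilde s$. So $\mu=\tilde\mu$, and $y-\tilde y$ is a polynomial of degree $<m$.

By (2.2), $(y+\tilde y)/2$ is the solution for the midpoint, which lies in $U$. By (i), it is $o((x-\xi)^{m-1})$ as $x$ decreases to some $\xi$. Since $|y-\tilde y|\le y+\tilde y$, the polynomial is zero, and the two points coincide. By invariance of domain, the image of $U$ is open. In particular, $\sigma_l>0$ on $U$.

Next, (i), (2.3), and $y(x_*)>0$ give $Q(z(t_{l+1}-))>0$. The global equation gives $Q(z(t_n-))=0$, so $l+1<n$. Also, zeros of $y$ cannot accumulate at $t_{l+1}$, since $y,\dots,y^{(m-1)}$, and hence $Q$, would vanish there.

In the image of $U$, choose a segment on which only $t_{l+1}$ varies and $\sigma_l\ne\sigma_{l+1}$. For each position $t$ of this site, the corresponding $y$ is positive on a punctured neighborhood of $t$, of radius $\delta(t)$, say. There are uncountably many positions, so two of them satisfy

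$$0<\tilde t-t<\min(\delta(t),\delta(\tilde t)).$$

Let $y,\tilde y$ be the corresponding solutions. Their multipliers agree off $(t,\tilde t)$. On that interval both solutions are positive, and $w_M'$ is a nonzero constant. Fix a regular point $x\in(t,\tilde t)$.

Apply Lemma 6.2 to the truncations in (i), starting far to the left. By Lemma 2.1, a decreasing knot sequence of either truncation with limit less than $t$ has its limit less than $x_*$. By (ii), its index is at most $m-3$. So $V(w(t))\le m-3$, and Remark (2) gives

$$V(w(x))\le m-2.\tag{6.1}$$

Now reflect the two solutions, and let $\check w$ be the difference of the reflected states. Consider its value just to the right of the end $-t_n$. By the global equation, $\check w_m=\dots=\check w_{M-1}=0$ in the limit at that end. If $\check w_0=0$ there, at most $m$ entries are nonzero. Otherwise $\check w_M$ is zero or has the sign of $\varepsilon\check w_0$, so (3.1) is at most $m$, and hence at most $m-1$ by parity. In both cases $V(\check w(-t_n+))\le m-1$.

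By Theorem 5.1, all indices are at most $m-1$. Lemma 6.2 on $[-t_n,-\tilde t]$, followed by Remark (2), therefore gives

$$2m-1-V(w(x))=V(\check w(-x))\le m.$$

This contradicts (6.1). Thus each $B$ is nowhere dense, which proves (a) and (b).

Finally, since the data are strictly increasing, an interval of constancy cannot have sites at both ends. The last assertion follows from (b). ■

## REFERENCES

[A91] L.-E. ANDERSSON AND T. ELFVING, Interpolation and approximation by monotone cubic splines, *J. Approx. Theory* **66** (1991), 302–333.

[B84] F. BERNIS, Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension $N$, *Comm. Partial Differential Equations* **9** (1984), 271–312.

[C90] C. CHUI, F. DEUTSCH, AND J. WARD, Constrained best approximation in Hilbert space, *Constr. Approx.* **6** (1990), 35–64.

[M85] C. MICCHELLI, P. SMITH, J. SWETITS, AND J. WARD, Constrained $L_p$ approximation, *Constr. Approx.* **1** (1985), 93–102.

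[M88] C. MICCHELLI AND F. UTRERAS, Smoothing and interpolation in a convex subset of a Hilbert space, *SIAM J. Sci. Statist. Comput.* **9** (1988), 728–746.

[M90] J. MALLET-PARET AND H. L. SMITH, The Poincaré–Bendixson theorem for monotone cyclic feedback systems, *J. Dynam. Differential Equations* **2** (1990), 367–421.

[N59] L. NIRENBERG, On elliptic partial differential equations, *Ann. Scuola Norm. Sup. Pisa* **13** (1959), 115–162.

[O88] G. OPFER AND H. J. OBERLE, The derivation of cubic splines with obstacles by methods of optimization and optimal control, *Numer. Math.* **52** (1988), 17–31.

[R80] H. ROBBINS, Junction phenomena for optimal control with state-variable inequality constraints of third order, *J. Optim. Theory Appl.* **31** (1980), 85–99.

[W24] Y. WANG, C. HU, Z. LI, Y. LIN, S. LIN, AND S. HE, Chattering phenomena in time-optimal control for high-order chain-of-integrator systems with full state constraints, arXiv:2403.17675, 2024.

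[Z93] K. ZHAO, Best interpolation with convex constraints, *J. Approx. Theory* **73** (1993), 119–135.

[Z94] M. I. ZELIKIN AND V. F. BORISOV, "Theory of Chattering Control," Birkhäuser, Boston, 1994.
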